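\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Uniform Bidding Has the Best Worst-Case Ratio\\ for Broad Match Ad Auctions, Unless NP = RP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Broad match lets an advertiser reach many queries through bids on keywords. The simplest way to use it is to bid the same amount on every keyword. We show that, unless NP = RP, no efficient algorithm has a better worst-case ratio than such uniform bidding in two basic multi-slot problems. For maximizing clicks under a budget, the known ratio $1-1/e$ is optimal. For maximizing profit when a click is worth $1$ and costs at most $1-\mu$, the optimal ratio is $1/(1+\ln(1/\mu))$.

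The lower bounds survive a large extension of the bidding language. With $n$ keywords, the algorithm may bid on phrases of any fixed length, combine bids by maximum, sum, product or priority, exclude negative phrases, and run $n^{\eta}$ campaigns for a constant $\eta>0$. The benchmark uses only single keywords and the maximum rule. The hard instances have queries that match polynomially many keywords.

Our starting point is that keyword bidding under a hard budget is NP-hard to approximate within a polynomial factor, even if the budget may be exceeded by a factor $2^{(\log n)^\beta}$, for any fixed $\beta<1$. Our main theorem also shows that, unless NP = RP, a noisy disjunction cannot be learned with advantage $n^{-\eta}$ by any function of $n^{\eta}$ polynomial thresholds of fixed degree.
\end{abstract}

\noindent{\bf Keywords:} Sponsored Search, Broad Match, Uniform Bidding, Hardness of Approximation

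\section{Introduction}

An advertiser in sponsored search cares about {\em queries}, but places bids on {\em keywords}. The search engine connects the two by {\em broad match}: a query inherits a bid from the keywords that it matches. Thus a bid on {\em guitar} reaches users who want a new guitar, and also users who want free guitar chords. To treat these users differently, the advertiser has to find a combination of keyword bids that tells them apart.

Alternatively, she can make no attempt to tell them apart. A {\em uniform} strategy draws one amount, possibly at random, and bids it on all keywords. Feldman, Muthukrishnan, P\'al and Stein~\cite{FMPS} proved that such a strategy obtains a $1-1/e$ fraction of the clicks available within a budget. They also showed that uniform strategies can do no better. Their inapproximability result for general strategies, however, requires clicks of different weights. It was therefore possible that an algorithm that looks at the matching graph could obtain more clicks than one that ignores it.

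Even-Dar, Mansour, Mirrokni, Muthukrishnan and Nadav~\cite{EMMMN} studied how the complexity of bidding depends on the bidding language. With a single slot, they found the most profitable bid in polynomial time when every query can be bid on, and proved hardness when only keywords can. They fixed the maximum as the rule for aggregating bids, while noting that other rules are possible. They left open the multi-slot case and the approximability of keyword bidding under a budget.

In this paper we ask whether an efficient advertiser can beat uniform bidding in the worst case, and whether a richer keyword language would help her to do so. Our contributions are the following. Throughout, $n$ is the number of keywords, and a query may match any number of them.

\begin{enumerate}
\item We show that keyword bidding under a hard budget is NP-hard to approximate within a factor $n^{\eta}$, for a constant $\eta>0$. This holds with one slot and one price. It also holds if the algorithm may overspend by a factor $2^{(\log n)^\beta}$, for any fixed $\beta<1$ and with $\eta$ depending on $\beta$ (Theorem~\ref{thm:budget}).

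\item We use this gap to prove our main result (Theorem~\ref{thm:main}). Suppose that queries come in clusters of $K$, and that the advertiser wants to give the members of a cluster different bids. For fixed $K$ and $k$, it is NP-hard under randomized reductions to distinguish two cases. In the first, ordinary keyword bids do exactly what she wants in almost every cluster. In the second, every threshold of a degree-$k$ polynomial in the keywords is constant on all but an $n^{-\eta}$ fraction of the clusters. Such thresholds capture phrases of $k$ keywords, negative phrases, and the usual aggregation rules.

\item We deduce that, unless NP = RP, the gap between uniform bids and separate bids in any fixed market is also a computational gap (Theorem~\ref{thm:transfer}). This gives the optimal ratio $1-1/e$ for maximizing clicks, and the optimal ratio $1/(1+\ln(1/\mu))$ for multi-slot profit with a common value per click and margin $\mu$ (Theorems~\ref{thm:clicks} and~\ref{thm:profit}).
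\end{enumerate}

The budgeted problem asks to maximize one coverage function subject to a bound on another. For general submodular functions, polynomial lower bounds are known in the value oracle model~\cite{IB}. For explicit coverage functions, the closest problem is Red-Blue Set Cover~\cite{CDKM}, where one minimizes the cost of winning all valuable queries. It is NP-hard within almost polynomial factors~\cite{DS}, and hard within polynomial factors under the Dense versus Random conjecture~\cite{CMV}. Our first result combines a reduction of the kind used in~\cite{DS} with the standard amplification by expander walks. Its polynomial gap is in the value, and it does not give polynomial hardness for Red-Blue Set Cover.

The main result is closest to work in learning theory. Feldman, Gopalan, Khot and Ponnuswami~\cite{FGKP} showed that noisy monomials are hard to learn weakly by monomials. Their theorem would be an adequate starting point for our two ratios if only single keywords and the maximum rule were allowed. Feldman, Guruswami, Raghavendra and Wu~\cite{FGRW} extended it to halfspace hypotheses. Ghoshal and Saket~\cite{GS} extended it to functions of a constant number of halfspaces, with constant advantage, and asked for the same result for functions of polynomial thresholds. Hardness for a single polynomial threshold was known when the target is a noisy halfspace~\cite{BGS}. Corollary~\ref{cor:learning} answers the question of~\cite{GS}, with polynomially many thresholds and inverse polynomial advantage.

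We take two ideas from~\cite{GS}. One is to couple the examples and compare them pointwise. The other is to replace a variable by many copies, so that one added copy is hidden by random ones.

\section{Model}

\noindent{\bf The Advertiser.} There is a set $S$ of $n$ keywords and an explicit list $Q$ of queries. A query $q$ matches a nonempty set $D(q)\subseteq S$, and different queries may match the same set. A click on $q$ is worth $v(q)\ge0$.

\bigskip\noindent{\bf The Auction.} As in~\cite{FMPS}, each query has a {\em landscape}. This is a finite list of slots, with prices per click $0<c_1(q)<c_2(q)<\cdots$ and numbers of clicks $\kappa_1(q)\le\kappa_2(q)\le\cdots$. A bid $b$ on $q$ wins the last slot whose price is at most $b$, if there is one. Slot $j$ yields {\em value} $v(q)\kappa_j(q)$ and {\em spend} $c_j(q)\kappa_j(q)$. Profit is value minus spend. The {\em outcome} of a strategy is the pair formed by its total value and total spend. For a randomized strategy we take expectations.

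\bigskip\noindent{\bf Bidding languages.} In the {\em keyword language} of~\cite{EMMMN}, the advertiser chooses $b(s)\ge 0$ for each keyword, and her bid on $q$ is $\max_{s\in D(q)}b(s)$.

To describe richer languages, identify $q$ with the indicator vector of $D(q)$ in $\{0,1\}^S$. A {\em test of degree $k$} is a predicate $f(q)\ge0$, where $f$ is a real polynomial of degree at most $k$. A {\em $(k,L)$-strategy} applies $L$ fixed tests of degree $k$ to the query, and bids an arbitrary function of the $L$ answers.

\bigskip\noindent{\bf Example.} A {\em phrase} $\phi$ is a set of at most $k$ keywords. It matches $q$ if $\phi\subseteq D(q)$, and the indicator $z_\phi$ of this event is a monomial of degree at most $k$. Consider a campaign with bids $b_\phi$ on any number of phrases, and ask whether its aggregated bid reaches a price $c$.
\begin{itemize}
\item Under the maximum rule, this is the test $\sum_{\phi:\,b_\phi\ge c}z_\phi\ge1$.
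\item Under the sum rule, it is $\sum_\phi b_\phi z_\phi\ge c$. Products of positive multipliers reduce to sums by taking logarithms.
\item If the matching phrase of highest rank sets the bid, it is $\sum_\phi\pm2^{\operatorname{rank}(\phi)}z_\phi\ge1$, with a plus sign exactly when $b_\phi\ge c$.
\end{itemize}
A list of negative phrases takes one more test. Hence, on an instance with $K$ distinct prices, any combination of $L$ such campaigns has the outcome of a $(k,(K+1)L)$-strategy.

\bigskip\noindent{\bf Budgets.} A {\em hard} budget bounds the spend of a single bid vector, without throttling. A {\em soft} budget bounds the expected spend of a randomized strategy.

\bigskip
Logarithms are to base $2$ unless written $\ln$. In our reductions we assume that the input formula is sufficiently large. An algorithm must present its strategy in a form whose outcome can be computed in polynomial time. We recall that NP $\subseteq$ BPP implies NP = RP.

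\section{Budget Constraints}

In this section, we prove a polynomial gap for the keyword language under a hard budget. We use the following two known results.

The first is the PCP theorem of Dinur, Fischer, Kindler, Raz and Safra~\cite{DFKRS}, in the form given in~\cite[Theorem 1.5]{DHK}. Fix $\beta'\in(0,1)$ and let $\delta=2^{-(\log N)^{\beta'}}$. A formula of size $N$ can be turned in polynomial time into a list $E$ of constraints, each on at most $d=O(1)$ variables over an alphabet $\Sigma$ of size $\delta^{-O(1)}$. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise, no assignment satisfies more than a $\delta$ fraction.

The second concerns expanders; see~\cite{HLW}. For any finite vertex set and any $g\ge2$, one can construct in polynomial time a regular multigraph of degree $g^{O(1)}$ whose nontrivial normalized eigenvalues are at most $1/g$ in absolute value. A random walk of $t$ steps from a uniform vertex stays inside a given set of density $\alpha$ with probability at most $(\alpha+1/g)^t$.

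Our instances have one slot per query, at price $1$, and two kinds of queries. The {\em good} queries have value $1$ per click and share one click equally among them. The {\em bad} queries have value $0$ and one click each. A bid is then described by the set of keywords on which it is at least $1$.

\begin{theorem}\label{thm:budget}
For every $\beta\in(0,1)$ there are $\eta>0$ and a deterministic polynomial-time reduction from SAT to instances of this form, with an integer budget $B\ge1$, such that:
\begin{enumerate}
\item If the formula is satisfiable, some bid of spend at most $B$ wins every good query.
\item If it is unsatisfiable, every bid of spend at most $2^{(\log n)^\beta}B$ wins at most an $n^{-\eta}$ fraction of the good queries.
\end{enumerate}
The number $n$ of keywords is at least the size of the formula.
\end{theorem}

\begin{proof}
Take the constraints above for some $\beta'\in(\beta,1)$. We may assume that each constraint is satisfiable on its own. Let $g=\delta^{-1/(2d+2)}$ and $t=\lceil\log N/\log g\rceil$, and place the expander on $E$.

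Create a good query for every walk of $t$ steps. For each walk, and each choice of one satisfying assignment for every constraint along it, create a keyword. Among the good queries, this keyword matches only that of its walk. Let $\deg(x)$ be the number of constraints that contain the variable $x$. For every $x$ and $a\in\Sigma$, create $\deg(x)$ bad queries labeled $(x,a)$. They match the keywords in which one of the chosen assignments sets $x$ to $a$. Delete the bad queries that match nothing, and let $B=d|E|+1$.

There are $|E|g^{O(t)}$ walks and at most $|\Sigma|^{d(t+1)}=g^{O(t)}$ keywords per walk. After adding unused keywords if needed, we have $N\le n\le N^{O(1)}$.

Suppose that an assignment $\sigma$ satisfies all constraints. For every walk, bid on the keyword formed by the restrictions of $\sigma$. This wins every good query. The only bad queries it wins are labeled $(x,\sigma(x))$, so its spend is at most $1+\sum_x\deg(x)\le B$.

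Now suppose that the formula is unsatisfiable, and consider a bid of spend at most $gB$. Let $A(x)$ be the set of values $a$ for which it wins the queries labeled $(x,a)$. Then
\[
\sum_x\deg(x)\,|A(x)|\le gB\le 2gd|E|.
\]
So at most a $2d/g$ fraction of the constraints contain a variable with $|A(x)|>g^2$.

Call a constraint {\em supported} if it has a satisfying assignment that takes each value from the corresponding set $A(x)$. Assign to each variable an independent uniform element of $A(x)$, or any value if $A(x)$ is empty. A supported constraint whose sets all have size at most $g^2$ is satisfied with probability at least $g^{-2d}$. Hence such constraints form at most a $\delta g^{2d}=g^{-2}$ fraction of $E$. In total, at most a $3d/g$ fraction of the constraints are supported.

If a good query is won, then every constraint on its walk is supported. The fraction of good queries won is therefore at most
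\[
\Bigl(\frac{3d+1}{g}\Bigr)^t\le g^{-t/2}\le N^{-1/2}\le n^{-\eta}
\]
for a constant $\eta>0$. Finally, $g\ge2^{(\log n)^\beta}$ because $\beta'>\beta$.
\end{proof}

\section{Bidding in richer keyword languages}

In this section, we turn the budget gap into instances on which tests of fixed degree cannot tell queries apart.

\begin{theorem}\label{thm:main}
Fix integers $k\ge1$ and $K\ge2$, and fix $\beta\in(0,1)$. There are $\eta>0$ and a randomized polynomial-time reduction from SAT that outputs a set of $n$ keywords and a list of clusters $(q_1,\ldots,q_K)$ of queries. With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item If the formula is satisfiable, there are disjoint sets of keywords $T_1,\ldots,T_K$ such that, in all but a $2^{-(\log n)^\beta}$ fraction of the clusters, $D(q_i)$ meets $T_j$ exactly when $i=j$.
\item If it is unsatisfiable, every test of degree $k$ is constant on all but an $n^{-\eta}$ fraction of the clusters.
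\end{enumerate}
\end{theorem}

The queries in a cluster will share a large random {\em background}, built from bad queries. They will differ in a small {\em marker}, built from good queries. A cheap bid avoids the background and detects the marker. If there is no cheap valuable bid, then any polynomial that reacts to the marker reacts much more strongly to the background.

\subsection{Stability of Polynomials}

We first show that one variable out of many rarely changes a polynomial by a noticeable fraction of its value. Statements of this kind appear in work on the sensitivity of polynomial thresholds~\cite{Kane,KKL}. We need only a weak bound, which we prove directly. For a function $\varphi$ on $\{0,1\}^u$, let $\partial_i\varphi(\xi)$ be its value with $\xi_i$ set to $1$ minus its value with $\xi_i$ set to $0$.

\begin{lemma}\label{lem:stable}
For every $k\ge0$ there is an integer $a_k\ge1$ with the following property. Let $\Lambda\ge2$ and $u\ge\Lambda^{a_k}$ be integers, and let $\varphi:\{0,1\}^u\to\mathbb R$ have degree at most $k$. For independent uniform $\xi\in\{0,1\}^u$ and $i\in[u]$,
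\[
\Pr\bigl[\,|\partial_i\varphi(\xi)|>|\varphi(\xi)|/\Lambda\,\bigr]\le1/\Lambda .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is trivial. For $k\ge1$, put $w=(48\Lambda^2)^2$ and $\Lambda'=52\Lambda^2w^2$. Choose $a_k$ so that $\Lambda^{a_k}\ge(\Lambda')^{a_{k-1}}$ for all $\Lambda\ge2$.

Pick a uniform point $\xi$ and, independently, a uniform sequence $J$ of $w$ distinct coordinates. Resample these coordinates one after another, and call the final point $\xi'$. Every intermediate point is uniform and independent of $J$.

For $j\in J$, let $d_j=\partial_j\varphi(\xi)$. The function $\partial_j\varphi$ has degree at most $k-1$ and does not depend on coordinate $j$. Given $j$, any other entry of $J$ is uniform among the remaining $u-1$ coordinates. By induction, a given resampling step therefore changes $\partial_j\varphi$ by at most a $1/\Lambda'$ fraction of its absolute value, except with probability $2/\Lambda'$. Hence the event
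\[
\mathcal E:\qquad \text{for every } j\in J,\quad \partial_j\varphi(\xi')=\theta_jd_j\ \text{ for some }\theta_j\in[1/2,2]
\]
fails with probability at most $2w^2/\Lambda'$.

Now fix $J$ and $\xi$, so that $\xi'$ is uniform on a subcube. Let $\epsilon$ be the conditional probability that $\mathcal E$ fails. Order $J$ as $j_1,\ldots,j_w$ by decreasing $|d_j|$. We claim that for each $t$,
\begin{equation}\label{eq:rank}
\Pr\bigl[\,|\partial_{j_t}\varphi(\xi')|>|\varphi(\xi')|/\Lambda\,\bigr]\le\frac{12\Lambda}{\sqrt t}+13\Lambda\epsilon .
\end{equation}
Put $\tau=|d_{j_t}|$. Under $\mathcal E$, the event in \eqref{eq:rank} implies $|\varphi(\xi')|<2\Lambda\tau$. This proves the claim if $\tau=0$.

If $\tau>0$, let $\psi$ be $\varphi$ truncated to the interval $[-3\Lambda\tau,3\Lambda\tau]$, and let
\[
F=\sum_{s\le t}\sgn(d_{j_s})\,\partial_{j_s}\psi(\xi').
\]
By Cauchy--Schwarz,
\[
\E F=2\,\E\Bigl[\psi(\xi')\sum_{s\le t}\sgn(d_{j_s})(2\xi'_{j_s}-1)\Bigr]\le6\Lambda\tau\sqrt t .
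\]
Each term of $F$ is always at least $-6\Lambda\tau$. Under $\mathcal E$ each term is nonnegative, since truncation is monotone. If moreover $|\varphi(\xi')|<2\Lambda\tau$, then each term is at least $\tau/2$. Thus
\[
\frac{t\tau}{2}\Pr\bigl[\mathcal E\text{ and }|\varphi(\xi')|<2\Lambda\tau\bigr]\le6\Lambda\tau\sqrt t+6\Lambda\tau t\epsilon ,
\]
which gives \eqref{eq:rank}.

The point $\xi'$ and a uniform element of $J$ have the same joint distribution as $(\xi,i)$ in the lemma. Averaging \eqref{eq:rank} over $t$, $J$ and $\xi$ bounds the required probability by $24\Lambda/\sqrt w+26\Lambda w^2/\Lambda'=1/\Lambda$.
\end{proof}

\subsection{Backgrounds and Markers}

Apply Theorem~\ref{thm:budget} with some $\beta_0\in(\beta,1)$. Let $S_0$ be the resulting set of keywords, let $n_0=|S_0|$, and let $\G$ be the list of match sets of the good queries. Write $g=2^{(\log n_0)^{\beta_0}}$, and write $\gamma=n_0^{-\Omega(1)}$ for the fraction in the second case of that theorem.

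Define a random set $U\subseteq S_0$ as follows. Select each bad query independently with probability $1/(B\sqrt g)$, and take the union of the selected match sets. In the satisfiable case, some $T\subseteq S_0$ meets every member of $\G$ and matches at most $B$ bad queries. Hence
\begin{equation}\label{eq:yes}
\Pr[U\cap T\ne\emptyset]\le1/\sqrt g .
\end{equation}
In the unsatisfiable case, $U$ almost surely hits any fixed valuable set, and this property passes to products. A {\em box} in $S_0^r$ is a set $G_1\times\cdots\times G_r$ indexed by an element of $\G^r$. Let $\zeta=e^{-\sqrt g/2}$, which is smaller than any fixed inverse polynomial in $n_0$.

\begin{lemma}\label{lem:product}
Suppose that the formula is unsatisfiable, and let $U_1,\ldots,U_r$ be independent copies of $U$. If $Z\subseteq S_0^r$ meets more than an $r\gamma$ fraction of the boxes, then $Z$ meets $U_1\times\cdots\times U_r$ except with probability at most $\zeta_r=(2|\G|)^r\zeta$.
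\end{lemma}

\begin{proof}
For $r=1$, bidding on $Z$ has spend greater than $gB$. So $Z$ matches at least $gB-1\ge gB/2$ bad queries, and all of them are left unselected with probability at most $\zeta$.

For $r>1$, call $G_1\in\G$ {\em heavy} if $Z$ meets more than an $(r-1)\gamma$ fraction of the boxes with first factor $G_1$. More than a $\gamma$ fraction of $\G$ is heavy. For each heavy $G_1$, apply induction to the projection of $Z\cap(G_1\times S_0^{r-1})$ onto the last $r-1$ coordinates. Except with probability $|\G|\zeta_{r-1}$, every heavy $G_1$ then meets
\[
Z'=\bigl\{s\in S_0:\ Z\cap(\{s\}\times U_2\times\cdots\times U_r)\neq\emptyset\bigr\}.
\]
The set $Z'$ is independent of $U_1$. So in this event $U_1$ meets $Z'$ except with probability $\zeta$. Finally, $|\G|\zeta_{r-1}+\zeta\le\zeta_r$.
\end{proof}

From now on, let $r=k^2$ and index the $r$ coordinates by pairs $(\ell,a)\in[k]^2$. We call the elements of $P=S_0^r$ {\em stems}. Set
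\[
m=|P|,\qquad\Lambda=2^{k+1}m^{k+1},\qquad u=\Lambda^{a_k},\qquad M=n_0\,m\,(ku+1)^2 .
\]
All of these are polynomial in $n_0$. A {\em word} is a pair $(p,j)\in P\times[M]$, and $\mathbf e_{p,j}$ denotes its unit vector in $\mathbb R^{P\times[M]}$.

\bigskip\noindent{\bf The background.} There are $k$ independent {\em layers}. Layer $\ell$ first draws independent copies $U_{\ell,1},\ldots,U_{\ell,k}$ of $U$. It {\em covers} a stem $p$ if $p_{\ell,a}\in U_{\ell,a}$ for at least one $a$. For each stem $p$ that it covers, it then makes $u$ independent trials. A trial contributes $0$ with probability $1/2$, and otherwise contributes $\mathbf e_{p,j}$ for a uniform $j\in[M]$. The background $x$ is the sum of all contributions from all layers.

\bigskip\noindent{\bf The marker.} Independently of the background and of each other, choose a uniform box $G$ and a uniform index $j_p\in[M]$ for every $p\in P$. The marker is $y=\sum_{p\in G}\mathbf e_{p,j_p}$.

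\bigskip
The key lemma is the following. Its proof uses repeated Cauchy--Schwarz, as in the decoupling argument of Costello, Tao and Vu~\cite{CTV}.

\begin{lemma}\label{lem:key}
Suppose that the formula is unsatisfiable. For every polynomial $f$ of degree at most $k$ on $\mathbb R^{P\times[M]}$,
\[
\Pr\bigl[\sgn f(x+y)\ne\sgn f(x)\bigr]\le r\gamma+2/n_0 ,
\]
where $\sgn 0=0$.
\end{lemma}

\begin{proof}
For a stem $p$, let $\Delta_pf(z)=f(z+\mathbf e_{p,j_p})-f(z)$. For a set $X$ of stems, let $\Delta_X=\prod_{p\in X}\Delta_p$. Call $X$ {\em small} if $1\le|X|\le k$. There are at most $m^k$ small sets, and
\begin{equation}\label{eq:newton}
f(x+y)-f(x)=\sum_{\text{small }X\subseteq G}\Delta_Xf(x).
\end{equation}
Call a box {\em loud} at $x$ if it contains a small set $X$ with
\begin{equation}\label{eq:loud}
|\Delta_Xf(x)|>2^k|f(x)|/\Lambda .
\end{equation}
If $G$ is not loud, then \eqref{eq:newton} gives $|f(x+y)-f(x)|\le|f(x)|/2$, and the signs agree. It remains to bound the probability that $G$ is loud.

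\medskip\noindent{\em Step 1: covered stems have little effect.}
Call the layers {\em calm} if $|\Delta_Xf(x)|\le|f(x)|/\Lambda$ for every small set $X$ of covered stems. We show that they are calm except with probability $1/n_0$.

Condition on all the sets $U_{\ell,a}$. Take a small set $X$ of covered stems, a stem $p\in X$, and a layer $\ell$ that covers $p$. Condition further on everything except $j_p$ and the $u$ trials of layer $\ell$ for $p$. This fixes the polynomial $h=\Delta_{X\setminus\{p\}}f$ and the sum $x^0$ of all other trials. For independent uniform $i_0,\ldots,i_u\in[M]$, consider
\[
\varphi(\xi_0,\ldots,\xi_u)=h\Bigl(x^0+\sum_{t=0}^u\xi_t\,\mathbf e_{p,i_t}\Bigr).
\]
Apply Lemma~\ref{lem:stable} and average over $i_0,\ldots,i_u$. By symmetry among the coordinates, the event $|\partial_0\varphi(\xi)|>|\varphi(\xi)|/\Lambda$ has probability at most $1/\Lambda$. Given $\xi_0=0$, it has probability at most $2/\Lambda$, and the pair $(\varphi(\xi),\partial_0\varphi(\xi))$ is distributed as $(h(x),\Delta_ph(x))$. Therefore
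\[
|\Delta_Xf(x)|\le|\Delta_{X\setminus\{p\}}f(x)|/\Lambda
\]
except with probability $2/\Lambda$. Choose one $p$ for each $X$. All these inequalities hold together except with probability $2m^k/\Lambda\le1/n_0$, and they imply calmness by induction on $|X|$.

\medskip\noindent{\em Step 2: calm layers rarely leave many loud boxes.}
Fix the indices $(j_p)_{p\in P}$. Let $Y$ be the event that the layers are calm and that more than an $r\gamma$ fraction of the boxes are loud. Let $\pi$ be its probability over the layers.

Draw two independent versions, numbered $0$ and $1$, of every layer. Each $\omega\in\{0,1\}^k$ selects one version of each layer, and so defines a background $x^\omega$. By applying Cauchy--Schwarz once per layer, $Y$ holds for all $2^k$ selections with probability at least $\pi^{2^k}$.

Fix $\omega$, and call the versions that it does not select {\em opposite}. They are independent of $x^\omega$. In every box that is loud at $x^\omega$, choose a set $X=\{p^1,\ldots,p^k\}$ satisfying \eqref{eq:loud}, listing stems with repetition if necessary. Define a stem $p^*$ by
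\[
p^*_{\ell,a}=p^a_{\ell,a}\qquad\text{for all }(\ell,a)\in[k]^2 .
\]
Since a box is a product set, $p^*$ lies in the same box as $X$. If more than an $r\gamma$ fraction of the boxes are loud, we can apply Lemma~\ref{lem:product} to the set of these stems $p^*$ and to the sets $U_{\ell,a}$ of the opposite versions. Except with probability $\zeta_r$, one of the chosen sets $X$ has $p^a_{\ell,a}\in U_{\ell,a}$ for all $\ell$ and $a$. This means that {\em each} opposite version covers {\em all} of $X$.

Suppose that $Y$ holds for every selection and that none of these $2^k$ exceptional events occurs. Choose $\omega$ to maximize $|f(x^\omega)|$, and take the set $X$ just found for it. Every $\omega'\ne\omega$ selects at least one opposite version, which covers $X$. Since the layers selected by $\omega'$ are calm,
\[
|\Delta_Xf(x^{\omega'})|\le|f(x^{\omega'})|/\Lambda\le|f(x^\omega)|/\Lambda .
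\]
The polynomial $\Delta_Xf$ has degree at most $k-1$, and $x^{\omega'}$ is an affine function of $\omega'$. Hence
\[
\sum_{\omega'\in\{0,1\}^k}(-1)^{\omega'_1+\cdots+\omega'_k}\,\Delta_Xf(x^{\omega'})=0 .
\]
It follows that $|\Delta_Xf(x^\omega)|\le(2^k-1)|f(x^\omega)|/\Lambda$, which contradicts \eqref{eq:loud}. We conclude that $\pi^{2^k}\le2^k\zeta_r$. Since $|\G|$ is polynomial in $n_0$, this gives $\pi\le1/n_0$.

\medskip
By the two steps, except with probability $2/n_0$, at most an $r\gamma$ fraction of the boxes are loud. The box $G$ is independent of the layers and the indices, so the lemma follows.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The keywords are $K$ disjoint copies of $P\times[M]$, so $n=KmM$ and $n_0\le n\le n_0^{O(1)}$. To draw a cluster, draw a background $x^{(i)}$ and a marker $y^{(i)}$ independently in each copy $i$, and let $x=\sum_ix^{(i)}$. The query $q_i$ matches the keywords in the support of $x+y^{(i)}$. This set is nonempty because boxes are nonempty. The reduction outputs $H=n^{k+4}$ independent clusters.

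In the satisfiable case, let $T_i$ be the set $T^r\times[M]$ in copy $i$. Every box meets $T^r$, so $D(q_i)$ always meets $T_i$. By \eqref{eq:yes}, all $Kr$ copies of $U$ avoid $T$ except with probability $Kr/\sqrt g$. When they do, no layer covers a stem of $T^r$, and $D(q_i)$ avoids $T_j$ for all $j\ne i$. By Hoeffding's inequality, with probability $1-o(1)$ the fraction of failing clusters is at most $Kr/\sqrt g+1/n$. This is at most $2^{-(\log n)^\beta}$ because $\beta_0>\beta$.

In the unsatisfiable case, fix a polynomial $f$ of degree at most $k$. In each copy, at most $ku+1$ indices are drawn for a given stem. So no word is drawn twice, except with probability $Km(ku+1)^2/M=K/n_0$. If no word is drawn twice, then $x+y^{(i)}$ is the indicator vector of $D(q_i)$. Conditioning on the other copies, Lemma~\ref{lem:key} shows that $f(x+y^{(i)})$ and $f(x)$ have the same sign except with probability $r\gamma+2/n_0$. Thus the test $f\ge0$ is constant on a random cluster except with probability $K(r\gamma+3/n_0)$.

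The tests of degree $k$ on $\{0,1\}^n$ are determined by the sign patterns of $2^n$ linear forms in at most $(n+1)^k$ coefficients. So there are $2^{O(n^{k+1})}$ different tests. For each of them, the fraction of sampled clusters on which it is not constant exceeds its expectation by $1/n$ with probability at most $e^{-2n^{k+2}}$. By a union bound, with probability $1-o(1)$ this fraction is at most $K(r\gamma+3/n_0)+1/n\le n^{-\eta}$ for all tests, where $\eta>0$ is a constant.
\end{proof}

Before returning to auctions, we state the consequence for learning.

\begin{corollary}\label{cor:learning}
For every $k\ge1$ and $\beta\in(0,1)$ there is $\eta>0$ such that it is NP-hard, under randomized reductions, to distinguish the following two cases for a list of labeled examples in $\{0,1\}^n$.
\begin{enumerate}
\item A monotone disjunction is correct on at least a $1-2^{-(\log n)^\beta}$ fraction of the examples.
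\item No Boolean function of at most $n^\eta$ polynomial thresholds of degree $k$ is correct on more than a $1/2+n^{-\eta}$ fraction.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $K=2$ in Theorem~\ref{thm:main}, and let $\eta$ be half of its exponent. Label each $q_1$ by $1$ and each $q_2$ by $0$. In the satisfiable case, use the disjunction of $T_1$. Otherwise, any $n^\eta$ tests are simultaneously constant on all but an $n^{-\eta}$ fraction of the pairs. On each such pair, the hypothesis makes exactly one error.
\end{proof}

\section{Bidding with multiple slots}

In this section, we apply Theorem~\ref{thm:main} to bidding. A {\em market} is a fixed list of $K\ge2$ queries with rational values and landscapes. A {\em separate bid} chooses an amount $b_i$ for each query. The {\em uniform region} of the market is the convex hull of the outcomes with $b_1=\cdots=b_K$.

\begin{theorem}\label{thm:transfer}
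For every market and every $k\ge1$, there are $\eta>0$ and a randomized polynomial-time reduction from SAT to bidding instances that use only the values and prices of that market. With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item If the formula is satisfiable, the outcome of every separate bid in the market is attained, up to $o(1)$, by a bid in the keyword language.
\item If it is unsatisfiable, the outcome of every distribution over $(k,L)$-strategies with $L\le n^\eta$ is within $O(n^{-\eta})$ of the uniform region.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the $H$ clusters of Theorem~\ref{thm:main} with $\beta=1/2$, and let $\eta$ be half of its exponent. Give the $i$th query of each cluster the value and landscape of the $i$th query of the market, with all numbers of clicks divided by $H$. Each cluster then contributes $O(1/H)$ to any outcome.

In the satisfiable case, bid $b_i$ on the keywords of $T_i$, and bid $0$ elsewhere. In all but an $o(1)$ fraction of the clusters, the bid on $q_i$ is $b_i$ for every $i$.

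In the unsatisfiable case, a $(k,L)$-strategy bids a single amount within each cluster, apart from an $n^{-\eta}$ fraction of the clusters. Up to $O(n^{-\eta})$, its outcome is therefore an average of uniform outcomes of the market. The claim for distributions follows by convexity.
\end{proof}

We say that a ratio is {\em out of reach} for a problem if the following holds unless NP = RP. For every fixed $k$, there is $\eta>0$ such that no randomized polynomial-time algorithm achieves this ratio against the optimum of the keyword language, even if it may output a distribution over $(k,L)$-strategies with $L\le n^\eta$. Our hard instances have a constant number of prices. So the lower bounds cover the keyword language itself, as well as all the languages in the example of Section~2.

Both of our tight results use markets of the following form, modeled on the click-price curves of~\cite{FMPS}. A {\em staircase} is given by prices $0<c_1<\cdots<c_K$ and numbers $0=t_0<t_1<\cdots<t_K=1$. Query $i$ has value $1$ per click and slots at prices $c_i,\ldots,c_K$, each with $t_i-t_{i-1}$ clicks. A uniform bid either wins nothing or, for some $j$, wins $t_j$ clicks at price $c_j$ each. The separate bid $b_i=c_i$ wins one click in total and spends $\sum_i(t_i-t_{i-1})c_i$.

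\begin{theorem}\label{thm:clicks}
For maximizing clicks under a soft budget, uniform bidding achieves the ratio $1-1/e$ in polynomial time. For every $\epsilon>0$, the ratio $1-1/e+\epsilon$ is out of reach.
\end{theorem}

\begin{proof}
The first statement is due to Feldman et al.~\cite[Lemma 2 and Theorem 3]{FMPS}.

For the second, take a rational $a\in(0,1)$ and the staircase with
\[
t_i=i/K,\qquad c_i=\max\{0,\,1-a/t_i\}+i/K^2 .
\]
Since $t_jc_j\ge t_j-a$, every point of the uniform region satisfies $\text{clicks}\le a+\text{spend}$. Let the budget be $B=\frac1K\sum_ic_i$. As $K$ grows,
\[
B\to\int_a^1(1-a/t)\,dt=1-a+a\ln a .
\]
Choose $a$ close to $1/e$ and $K$ large, so that $a+B<1-1/e+\epsilon/2$, and apply Theorem~\ref{thm:transfer}.

In the satisfiable case, a keyword bid gets $1-o(1)$ clicks and spends at most $B+o(1)$. Replacing it by the zero bid with probability $o(1)$ meets the budget. In the unsatisfiable case, every allowed strategy within the budget gets at most $a+B+o(1)$ clicks. An algorithm with ratio $1-1/e+\epsilon$ would distinguish the two cases and put SAT in BPP.
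\end{proof}

We turn to profit. With one slot and a common value per click, it is optimal to bid that value on every keyword~\cite{EMMMN}. With several slots, the best ratio is determined by the margin.

\begin{theorem}\label{thm:profit}
Fix a rational $\mu\in(0,1)$ and let $\rho=1/(1+\ln(1/\mu))$. Consider maximizing profit when every click has value $1$ and every price is at most $1-\mu$. A single uniform bid, computable in polynomial time, achieves the ratio $\rho$. For every $\epsilon>0$, the ratio $\rho+\epsilon$ is out of reach.
\end{theorem}

\begin{proof}
We use the familiar equal-revenue argument. Let $z$ equal $\mu$ with probability $\rho$, and have density $\rho/z$ on $(\mu,1]$. Bid $1-z$ on every keyword. No query gives negative profit. Consider a slot with price $c$ and $\kappa$ clicks. If $z\le1-c$, we get at least $\kappa$ clicks on its query, each with profit at least $z$. The expected profit on that query is therefore at least
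\[
\kappa\Bigl(\rho\mu+\int_\mu^{1-c}\rho\,dz\Bigr)=\rho\,\kappa(1-c).
\]
This holds in particular for the most profitable slot of each query. So some uniform bid achieves the ratio $\rho$, and we find one by trying every price in the instance.

For the lower bound, take the staircase with $t_i=\mu+(1-\mu)i/K$ and $c_i=1-\mu/t_i$ for $1\le i\le K$. All prices are at most $1-\mu$. Every uniform bid has profit at most $\mu$, because $t_j(1-c_j)=\mu$. The separate bid has profit
\[
\sum_{i=1}^K(t_i-t_{i-1})\frac{\mu}{t_i},
\]
which tends to $\mu+\mu\ln(1/\mu)=\mu/\rho$ as $K$ grows. Theorem~\ref{thm:transfer}, with a sufficiently large constant $K$, completes the proof.
\end{proof}

Letting $\mu$ tend to zero shows that, without a margin, every constant ratio is out of reach for multi-slot profit, even when all clicks have the same value.

\section{Concluding Remarks}

We have determined the best efficient worst-case ratios for two multi-slot bidding problems, assuming NP $\ne$ RP. In both, uniform bidding attains the ratio. Short phrases, negative phrases and the other aggregation rules that we considered do not improve it. The source of the hardness is keyword bidding under a hard budget.

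Our queries match polynomially many keywords. The approximation algorithm of~\cite{EMMMN} shows that bounded overlap can help with a single slot. It would be useful to know by how much uniform bidding can be beaten with several slots when each query matches only a few keywords.

The exponents that we obtain are small, and they decrease with the phrase length $k$. The number of tests cannot be raised to $n$ in Theorem~\ref{thm:transfer} by this method, since $n$ tests read the whole match set. We do not know whether it can be raised to $n^{1-\epsilon}$.

Finally, Theorem~\ref{thm:budget} concerns hard budgets. Whether budgeted bidding with general values remains NP-hard within a polynomial factor when campaigns may be throttled is not settled by our proof.

\end{document}
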